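\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\fin}{\hfill\ensuremath{\triangleright}}
\newcommand{\qed}{\hfill\ensuremath{\blacksquare}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\section*{On the worst-case convergence rate for a reliability system of many dependent elements}

UDC 519.21\\
{\small \textbf{Key words:} dependent restorable elements, availability factor, convergence rate, mixing time, relative entropy, coupling method.
\begin{center}\textbf{Abstract}\end{center}
We consider $N$ restorable elements whose failure and repair intensities depend arbitrarily on the modes and elapsed times of all elements, and lie between given positive bounds. Let $a$ and $b$ be the smallest and the largest bound. Let $r_k$ be the larger of the two ratios of upper to lower bound for element $k$, and $W=\sum_k\ln\frac{1+r_k}{2\sqrt{r_k}}$. Every such system converges in total variation with exponent at least $ca\,e^{-CW}$. The largest possible mixing time lies between $c(\ln N+e^{cW})/b$ and $C(\ln N+e^{CW})/a$. The constants $c,C$ are absolute.

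For Markov chains with all intensities in a fixed interval $[a,b]$, the worst exponent is $\bigl(2\sqrt{ab}/(a+b)\bigr)^N$ up to a power of $N$. For elements with comparable time scales, each depending on at most $\Delta$ others, the exponent is uniform in $N$ if all $r_k\le1+c/\sqrt\Delta$. The order $1/\sqrt\Delta$ cannot be improved.}

\section{Introduction}
\subsection{Motivation}

The elements of a redundant system are seldom independent. They share load and repair facilities, and a warm reserve reacts to the condition of the element that it protects. The form of this dependence is usually unknown, although bounds for the intensities may be available. In calculations, the availability factor $A(t)$ is replaced by its limit $A(\infty)$. So one has to know after what time the bounds alone justify this replacement.

Zverkina \cite{Z18} treated two elements whose intensities depend on the full state and are bounded above and below. By coupling, she obtained an estimate $\mathfrak Ke^{-\alpha t}$ with computable constants. Later work weakened the conditions on the intensities \cite{V19,Z20,Z23}. It is noted in \cite[Remark 6]{Z23} that the scheme applies to many elements, but that its constants grow with their number and that coupling estimates are not accurate.

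Indeed, bringing two copies of the system into agreement element by element costs a factor for each element. The resulting $\alpha$ is exponentially small in $N$. Conditions of Dobrushin's type \cite{L} avoid this loss, but for unrestricted dependence they require the \emph{sum} of the widths of the bounds to be small. The purpose of this paper is to find how much of the loss is real. The answer is governed by the sum of the \emph{squares} of the relative widths, and no smallness is needed.

\subsection{The problem and the results}

The full state is $z=(z_1,\dots,z_N)$, where $z_k=(i_k,x_k)\in\{0,1\}\times\mathbb R_+$. The \emph{mode} $i_k$ is $0$ if element $k$ works and $1$ if it is under repair. The \emph{age} $x_k$ is the time since its last change of mode. Ages grow at unit speed, and element $k$ jumps to $(1-i_k,0)$ with Borel intensity $q_k(z)$. The system is \emph{admissible} if
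\begin{equation}\label{usl}
0<q^-_{k,i}\le q_k(z)\le q^+_{k,i}<\infty\qquad\text{whenever } i_k=i,
\end{equation}
where the bounds $q^\pm_{k,i}$ are given. Put
$$
a_k=\min_i q^-_{k,i},\qquad a=\min_k a_k,\qquad b=\max_{k,i}q^+_{k,i},\qquad r_k=\max_i\frac{q^+_{k,i}}{q^-_{k,i}},
$$
$$
w(r)=\ln\frac{1+r}{2\sqrt r},\qquad W=\sum_{k=1}^N w(r_k).
$$
Note that $w(r)\sim(r-1)^2/8$ as $r\to1$, and $w(r)\sim\frac12\ln r$ as $r\to\infty$.

Let $X_t$ be the resulting Markov process and $P_t$ its transition function. Write $\|\nu-\nu'\|=\sup_F|\nu(F)-\nu'(F)|$ and
$$
d(t)=\sup_{z,z'}\|P_t(z,\cdot)-P_t(z',\cdot)\|,\qquad t_{\rm mix}=\inf\{t:d(t)\le1/4\}.
$$
The function $d$ is nonincreasing and submultiplicative. The \emph{exponent} of the system is $-\lim t^{-1}\ln d(t)$. Let $T^*$ be the supremum of $t_{\rm mix}$ over all admissible systems. The letters $c,C$ denote positive absolute constants, which may change from one occurrence to the next.

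The main result, Theorem \ref{main}, states that every admissible system has exponent at least $ca\,e^{-CW}$, and that
$$
\frac cb\bigl(\ln N+e^{cW}\bigr)\le T^*\le\frac Ca\bigl(\ln N+e^{CW}\bigr).
$$
The upper bound does not deteriorate when repairs are much faster than failures. Theorem \ref{gen} extends it to weakly dependent elements whose own lifetimes are far from exponential. Section 2 finds the exact exponential order for Markov chains with equal bounds for failure and repair. Section 5 treats networks.

\subsection{Related methods}

Dimension-free spectral gaps are known for perturbations of diffusions which satisfy a logarithmic Sobolev inequality \cite{AS}. Hino \cite{Hi} obtains exponential decay without symmetry from an integrability bound and a positivity bound, and our proof follows a similar plan. Here, however, the ages are transported without smoothing and the stationary law is unknown. Marcovici and Taati \cite{MT} use entropy for non-reversible particle systems whose stationary law is a product. Tanabe \cite{T} studies the storage capacity and dissipation of chains with bounded flip rates.

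Conditioning on Poisson clocks is a standard device for spin systems (see, e.g., \cite{LS}). We also borrow a simulation argument from \cite{KOV}, Shearer's inequality \cite{CGFS}, reverse hypercontractivity \cite{MOS}, and the information recursion of \cite{ES,PW}. The required forms of these four tools are proved where they are used.

\section{Many dependent elements: the Markov chain case}

We use the relative entropy $D(\nu\|\nu')$ and the Hellinger affinity $B(\nu,\nu')=\int\sqrt{d\nu\,d\nu'}$. The first is jointly convex and does not increase under a common map. The second is jointly concave, does not decrease under a common map, and is multiplicative on products. Also,
\begin{equation}\label{std}
1-B\le\|\nu-\nu'\|\le\sqrt{1-B^2}\le1-\tfrac12B^2,\qquad B\ge e^{-D/2},
\end{equation}
and $\|\nu-\nu'\|^2\le D/2$ (Pinsker's inequality).

\subsection{A slow system made of two regimes}

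The following lemma holds with or without ages.

\begin{lemma}\label{two}
Let $q^0,q^1$ be admissible intensities with stationary laws $\pi^0,\pi^1$, and let $\Theta=1-\|\pi^0-\pi^1\|\le1/4$. Choose densities $f_m=d\pi^m/d(\pi^0+\pi^1)\ge0$ with $f_0+f_1\equiv1$. Then the system $q=f_0q^0+f_1q^1$ is admissible, and
$$
\|\pi^mP_t-\pi^m\|\le\frac18\qquad\text{for } m=0,1\text{ and } t\le t_0=\frac{c}{bW\Theta}.
$$
In particular, $t_{\rm mix}\ge t_0$.
\end{lemma}

\noindent\textbf{Proof.} Convex combinations preserve \eqref{usl}. Put $\psi(u,v)=u\ln(u/v)-u+v$. Start the systems $q^0$ and $q$ from $\pi^0$. By the likelihood formula for point processes \cite{Br} and stationarity, the relative entropy of their laws on $[0,t]$ equals $t\int\sum_k\psi(q^0_k,q_k)\,d\pi^0$.

Convexity gives $\psi(q_k^0,q_k)\le f_1\psi(q^0_k,q^1_k)$. Moreover, $\psi(u,v)\le C\max(u,v)\,w(u/v)$, as one sees by letting $u/v$ tend to $0$, $1$ and $\infty$. Finally,
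$$
\int f_1\,d\pi^0=\int f_0f_1\,d(\pi^0+\pi^1)\le\int\min(f_0,f_1)\,d(\pi^0+\pi^1)=\Theta.
$$
So the relative entropy is at most $CtbW\Theta$, and Pinsker's inequality proves the claim for $m=0$. The case $m=1$ is symmetric. Hence $d(t_0)\ge\frac34-\frac28=\frac12$. \qed

\subsection{The exact exponential order}

In this subsection the intensities depend only on the modes, and the state space is $\{0,1\}^N$. Both intensities of element $k$ have the bounds $[a_k,b_k]$. Put $p_k=a_k/(a_k+b_k)$. Let $\pi^0$ and $\pi^1$ be the product laws under which element $k$ is faulty with probability $p_k$ and $1-p_k$, respectively. They are stationary for the most reliable and the least reliable system. Put $\Theta=1-\|\pi^0-\pi^1\|$.

\begin{theorem}\label{markov}
Every such chain satisfies $d(t)\le2\exp\{-a\Theta t/\ln(2N)\}$. The infimum $\alpha^*$ of the exponents of these chains satisfies
$$
\frac{a\,\Theta}{\ln(2N)}\le\alpha^*\le Cb\,(1+W)\,\Theta .
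$$
If $[a_k,b_k]=[a,b]$ for all $k$, with $a<b$ fixed, then, as $N\to\infty$,
$$
\alpha^*=N^{O(1)}\Bigl(\frac{2\sqrt{ab}}{a+b}\Bigr)^N=N^{O(1)}e^{-W}.
$$
\end{theorem}

\noindent\textbf{Proof.} Give element $k$ a Poisson clock of rate $a_k+b_k$. At each ring it changes mode with probability $q_k/(a_k+b_k)$. Whatever the past, its new mode is then $1$ with a probability in $[p_k,1-p_k]$.

With probability at least $1/2$, all clocks ring before $t_1=\ln(2N)/(2a)$. Fix such ring times, and order the elements by their \emph{last} rings before $t_1$. Given the final modes of the preceding elements, the final mode of $k$ is $1$ with a probability in $[p_k,1-p_k]$. Thus the final modes form a source of Santha--Vazirani type \cite{SV}.

We now argue as in \cite{KOV}. Let $s_0,s_1$ be these conditional probabilities for two initial states, and let $p=p_k$. The equations
$$
(1-p)y_0+py_1=s_0,\qquad py_0+(1-p)y_1=s_1
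$$
have a solution in $[0,1]^2$. For $p=1/2$ this is trivial. Otherwise $y_0=((1-p)s_0-ps_1)/(1-2p)\ge0$, and the other three inequalities follow by symmetry.

Given $\xi\in\{0,1\}^N$, generate the modes in the above order, choosing $1$ for element $k$ with probability $y_{\xi_k}$. This single kernel sends $\pi^0$ and $\pi^1$ to the two conditional laws of $X_{t_1}$. Their distance is therefore at most $1-\Theta$. Hence $d(t_1)\le1-\Theta/2$, and submultiplicativity gives the first assertion and the lower bound for $\alpha^*$.

If $\Theta>1/4$, the upper bound follows from the system $q_k\equiv a_k$, whose exponent is $2a$. Otherwise apply Lemma \ref{two} to the two extreme systems. Both are reversible, so the resulting chain is reversible with respect to $\bar\pi=(\pi^0+\pi^1)/2$. Its exponent $\alpha$ is its spectral gap. Since $|d\pi^0/d\bar\pi-1|\le1$,
$$
\tfrac12e^{-\alpha t_0}\ge\|\pi^0P_{t_0}-\bar\pi\|\ge\tfrac38-\tfrac18 .
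$$
Thus $\alpha\le(\ln2)/t_0$.

For identical elements, $\Theta=\sum_j\binom Nj\min\{p^j(1-p)^{N-j},\,p^{N-j}(1-p)^j\}$. The central terms are the largest, so $\Theta=N^{O(1)}(4p(1-p))^{N/2}$. \qed

\begin{remark}\rm
For identical elements the slow chain is a load-sharing system: failures speed up and repairs slow down as the number of faulty elements grows. Let $N$ be large and odd, and let the system be serviceable when a majority of the elements work. Starting from $\pi^0$, we have $A(t)\ge3/4$ for $t\le t_0$, while $A(\infty)=1/2$. So the availability factor itself converges slowly. \fin
\end{remark}

\begin{remark}\label{square}\rm
Theorem \ref{markov} fails when the intensities may depend on ages. Include the ages in the two extreme systems. For element $k$, the stationary densities in the two modes are $\frac{a_kb_k}{a_k+b_k}e^{-a_kx}$ and $\frac{a_kb_k}{a_k+b_k}e^{-b_kx}$, and the two systems interchange them. The affinity is $4a_kb_k/(a_k+b_k)^2=e^{-2w(r_k)}$. For $W\ge1$, Lemma \ref{two} gives $T^*\ge ce^{2W}/(bW)$. For identical elements, ages therefore at least square the worst mixing time, up to a power of $N$. \fin
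\end{remark}

\section{Many dependent elements: the semi-Markov case}

\subsection{Assumptions and notation}

We return to general bounds \eqref{usl} and to the full state. It is useful to separate the ageing of an element from its dependence on the others. Suppose that for some Borel functions $h_k$ and numbers $\delta_k\ge0$,
\begin{equation}\label{dep}
q^-_{k,i_k}\le h_k(z_k)\le q_k(z)\le h_k(z_k)+\delta_k\,q^-_{k,i_k}.
\end{equation}
This always holds with $h_k(i,x)=q^-_{k,i}$ and $\delta_k=r_k-1$. For independent elements it holds with $\delta_k=0$.

The \emph{reference system} has the intensities $h_k(z_k)$, and it also satisfies \eqref{usl} and \eqref{dep}. It has the stationary law $\rho=\bigotimes_k\rho_k$, where $\rho_k$ has a density proportional to $\exp\{-\int_0^xh_k(i,u)\,du\}$. For a set $U$ of elements, $z_U$ is the restriction of a state and $\nu_U$ is the marginal of a law.

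\subsection{Description of the process by Poisson clocks}

Fix an element $k$, and put $r=r_k$, $\theta=1/(4r)$ and $R_i=2r\,q^-_{k,i}$. The element receives \emph{rings of type $i$} at rate $R_i$, for $i=0,1$. Each ring is independently \emph{forced} with probability $\theta$ and \emph{free} otherwise. All clocks are independent of each other and of the initial state.

A ring of type $i$ acts only if the element is in mode $i$. In that case a forced ring causes a jump, and a free ring at time $t$ causes a jump with probability
$$
p=\frac{q_k(X_{t-})-\theta R_i}{(1-\theta)R_i}.
$$
The choice is made by an independent uniform variable. This produces the intensity $q_k$. The \emph{outcome} of a ring is the indicator of a jump.

By \eqref{usl} and \eqref{dep}, $p$ lies in a subinterval of $[\theta,1/2]$ which depends only on the element's own state $z_k$ and has length at most $\varepsilon_k=2\delta_k/(3r_k)$. For $p,p'$ in this subinterval,
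\begin{equation}\label{bern}
D\bigl({\rm Ber}(p)\,\|\,{\rm Ber}(p')\bigr)\le\frac{(p-p')^2}{p'(1-p')}\le8r_k(p-p')^2\le8r_k\varepsilon_k^2\le\eta_k,
\end{equation}
where $\eta_k=4\delta_k^2/r_k$.

Call the mode with the smaller $R_i$ \emph{slow} and the other \emph{fast}, breaking a tie arbitrarily. The same names apply to rings. Their rates are $R_s=2ra_k$ and $R_f\ge R_s$.

\begin{definition}\rm
Consider the rings of one element after time $0$. A \emph{regeneration} is a forced slow ring immediately preceded by a forced fast ring. A free fast ring is \emph{idle} if a forced fast ring has occurred since the previous slow ring, or since time $0$ if there is no previous slow ring. All other free rings are \emph{live}. \fin
\end{definition}

After a forced fast ring the element is in the slow mode, and it stays there until the next slow ring. Hence idle rings do nothing. At a regeneration the element enters the fast mode with age $0$, whatever the past of the system. These notions depend only on the clocks, and different elements regenerate at different times.

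Let $\sigma_k$ be the last regeneration of $k$ in $(0,t]$, with $\sigma_k=0$ if there is none. Let $L_k$ be the number of its live rings in $(\sigma_k,t]$.

\begin{lemma}\label{clock}
For every $k$ and $t>0$:
\begin{enumerate}
\item $\PP\{\sigma_k=0\}\le2^{-\lfloor a_kt/(32r_k)\rfloor}$.
\item $\EE L_k\le136\,r_k^3$.
\item If $t\ge32/a_k$, there is an event $G_k$, determined by the rings of $k$ in $(0,t]$, with $\PP(G_k)\ge(8r_k)^{-3}$. On $G_k$ the state of $k$ at time $t$ is a function of these rings alone.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} The marks of successive rings (type, forced or free) are i.i.d.\ and independent of the ring times. Cut the sequence into \emph{cycles} after each slow ring. A cycle contains a fast ring with probability at least $1/2$. So it ends with a forced fast ring followed by a forced slow ring with probability at least $\theta^2/2=1/(32r^2)$. Call such a cycle good.

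1. The cycles are i.i.d.\ with mean length $1/R_s$. By Wald's identity, the mean time to the first regeneration is at most $16r/a_k$. Hence the rings inside an interval of length $32r/a_k$ produce a regeneration with probability at least $1/2$. Disjoint intervals are independent.

2. Extend the clocks to negative times, and read the marks backwards from $t$. We see an incomplete cycle $\mathcal C_0$ of fast rings, possibly empty, and then i.i.d.\ complete cycles $\mathcal C_1,\mathcal C_2,\dots$ Let $\mathcal C_n$ be the first good one, so that $\EE n\le32r^2$. All rings in $(\sigma_k,t]$ belong to $\mathcal C_0,\dots,\mathcal C_n$.

Let $\zeta_m$ be one plus the length of the initial run of free fast rings in $\mathcal C_m$. To allow for the cycle cut by time $0$, let $\zeta'$ count the free fast rings between time $0$ and the next forced fast ring. Each of these variables has mean at most $1/\theta$, and $L_k\le\zeta'+\zeta_0+\dots+\zeta_n$. Wald's identity gives $\EE L_k\le(2+32r^2)\,4r$.

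3. With probability at least $\theta^3/4$, the cycle $\mathcal C_1$ is good and $\mathcal C_0$ begins with a forced ring. Given this, the number of rings in $\mathcal C_0$ has mean $(R_s+R_f)/R_s$. So the time from the last but one ring of $\mathcal C_1$ to $t$ has conditional mean
$$
\frac1{R_s}+\frac2{R_s+R_f}\le\frac1{a_k}.
$$
It is less than $t$ with conditional probability at least $1/2$. Let $G_k$ be the intersection of these events. Then $\PP(G_k)\ge\theta^3/8$. On $G_k$ the element regenerates at the end of $\mathcal C_1$, enters the slow mode at the next ring, and stays there until $t$. \qed

\subsection{The part of the history which determines the state}

The laws of whole trajectories of two systems may be far apart, especially when repairs are fast. We compare only a short part of the history of each element.

Fix a set $K$ of elements and a time $t$. Let $\omega$ denote all clocks on $(0,t]$, with their marks. Put
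\begin{equation}\label{cost}
U=\{k\in K:\sigma_k=0\},\qquad J=\sum_{k\in K}\eta_kL_k,\qquad V_0=544\sum_{k\in K}r_k^2\delta_k^2 .
\end{equation}
By Lemma \ref{clock}, $\EE J\le V_0$ for every $t$.

Fix $\omega$ and a set $U'$ with $U\subset U'\subset K$. The \emph{record} $Y$ begins with $(X_0)_{U'}$. It then lists, in chronological order, the outcomes of the live rings of all $k\in K$ in their intervals $(\sigma_k,t]$.

\begin{lemma}\label{record}
The state $(X_t)_K$ is a function of $(\omega,Y)$, the same for all admissible systems. Take two systems satisfying \eqref{usl} and \eqref{dep}, with initial laws $\nu$ and $\nu'$. Let $Q,Q'$ be the laws of their records given $\omega$. Then
$$
D(Q\|Q')\le D(\nu_{U'}\|\nu'_{U'})+J,\qquad B(Q,Q')\ge B(\nu_{U'},\nu'_{U'})\,e^{-J/2}.
$$
\end{lemma}

\noindent\textbf{Proof.} The state of $k$ at time $\sigma_k$ is either fixed by the regeneration or contained in $(X_0)_{U'}$. After that, its path is determined by its forced rings and the outcomes of its live rings. This proves the first assertion. It also shows that the state of $k$ just before any of its recorded rings is determined by $\omega$ and the earlier entries of $Y$.

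Consider such a ring, and condition on the earlier entries. If the mode of $k$ differs from the type of the ring, the outcome is $0$ in both systems. Otherwise the conditional probability of a jump is an average of $p$ over the unrecorded past. The own state of $k$ is fixed in this average. So in both systems this probability lies in the subinterval to which \eqref{bern} applies.

The two conditional laws of the outcome therefore have relative entropy at most $\eta_k$ and affinity at least $e^{-\eta_k/2}$. The chain rule gives the bound for $D$. Summing over the outcomes, from the last to the first, gives the bound for $B$. \qed

\section{Main result}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for every $N$ and all bounds \eqref{usl}, the following holds.
\begin{enumerate}
\item Every admissible system has a unique stationary law $\pi$, and for all $z$ and $t\ge0$,
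$$
\|P_t(z,\cdot)-\pi\|\le d(t)\le2e^{-\alpha t}+4Ne^{-at/200},\qquad\alpha=c\,a\,e^{-CW}.
$$
\item The largest mixing time satisfies
$$
c\Bigl(\frac1a+\frac{\ln N+e^{cW}}b\Bigr)\le T^*\le C\,\frac{\ln N+e^{CW}}a .
$$
\end{enumerate}
\end{theorem}

\begin{corollary}
For any Borel set of serviceable states, the availability factor of an admissible system satisfies $|A(t)-A(\infty)|\le2e^{-\alpha t}+4Ne^{-at/200}$. \fin
\end{corollary}

If the ratios $r_k$ are bounded, $W$ is comparable with $\sum_k(r_k-1)^2$. This gives a threshold for large systems.

\begin{corollary}
Let $N\to\infty$, with all bounds in a fixed compact subset of $(0,\infty)$. If $\sum_k(r_k-1)^2$ stays bounded, then $T^*$ has order $\ln N$ and the exponents are bounded away from zero. The time $T^*$ is bounded by a power of $N$ if and only if $\sum_k(r_k-1)^2=O(\ln N)$. \fin
\end{corollary}

The upper bounds are a special case of the next theorem.

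\begin{theorem}\label{gen}
Assume \eqref{usl} and \eqref{dep}. For any set $K$ of elements put
$$
\gamma=\min\Bigl\{a,\ \min_{k\in K}\frac{a_k}{r_k}\Bigr\},\qquad V=\sum_{k\in K}r_k^2\delta_k^2+\sum_{k\notin K}\ln(2r_k).
$$
Then $d(t)\le2e^{-\alpha t}+4Ne^{-\gamma t/100}$ for all $t\ge0$, where $\alpha=c\,\gamma\,e^{-CV}$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{gen}.} Put
$$
T=32/\gamma,\qquad H=4(V_0+1),\qquad \Ent(\nu)=D(\nu_K\|\rho_K).
$$
The functional $\Ent$ will serve as a Lyapunov function on the set of \emph{laws}. The laws with $\Ent\le H$ take the place of the small set of the usual coupling argument.

\subparagraph{1. Decrease of entropy.} We claim that
\begin{equation}\label{drift}
\Ent(\nu P_T)\le\tfrac12\Ent(\nu)+V_0 .
\end{equation}
Compare the given system, started from $\nu$, with the reference system, started from $\rho$. Lemma \ref{record} with $U'=U$ and convexity give
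$$
\Ent(\nu P_T)\le\EE D(\nu_U\|\rho_U)+V_0.
$$

The rest is Shearer's argument. Order $K$. Let $e_k$ be the mean relative entropy, with respect to $\rho_k$, of the $\nu$-conditional law of coordinate $k$ given the preceding coordinates in $K$. Then $\sum_{k\in K}e_k=\Ent(\nu)$. By convexity, conditioning on fewer coordinates does not increase this mean. So $D(\nu_U\|\rho_U)\le\sum_{k\in U}e_k$. Since $\PP\{k\in U\}\le1/2$ by Lemma \ref{clock}, we obtain \eqref{drift}.

\subparagraph{2. Erasing half of the coordinates.} Two laws of bounded entropy may be mutually singular. After a random erasure their affinity is bounded below, whatever the dimension. This is a form of reverse hypercontractivity \cite{MOS}.

\begin{lemma}\label{erase}
Let $\Ent(\nu),\Ent(\nu')\le H$, and let $U'$ be a uniformly distributed subset of $K$. Then $\EE B(\nu_{U'},\nu'_{U'})\ge2^{-9}e^{-8H}$.
\end{lemma}

\noindent\textbf{Proof.} Let $Z$ have law $\rho_K$. Obtain $Z'$ by keeping the coordinates in $U'$ and resampling the others independently. We first show that, for bounded $f,g\ge0$,
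\begin{equation}\label{rev}
\EE f(Z)g(Z')\ge\bigl(\EE\sqrt{f(Z)}\bigr)^2\bigl(\EE\sqrt{g(Z)}\bigr)^2 .
\end{equation}
For one coordinate, put $u=\sqrt{f(Z)}$ and $v=\sqrt{g(Z)}$, and normalise so that $\EE u=\EE v=1$. Let $s$ be the product of their standard deviations. Then
$$
\EE u^2v^2\ge2\,\EE uv-1\ge1-2s,\qquad \EE u^2\,\EE v^2\ge1+2s.
$$
The left side of \eqref{rev} is the average of $\EE u^2v^2$ and $\EE u^2\,\EE v^2$, so it is at least $1$. For several coordinates, apply this to the last coordinate with the others fixed. Then use induction for the functions $(\int\sqrt f\,d\rho_k)^2$ and $(\int\sqrt g\,d\rho_k)^2$ of the remaining coordinates.

Let $F=\{d\nu_K/d\rho_K\ge1/2\}$, and define $F'$ likewise. Then $\nu_K(F)\ge1/2$, so $H\ge\frac12\ln(1/\rho_K(F))-\ln2$. Hence $\rho_K(F)\ge e^{-2H}/4$, and the same holds for $F'$.

For fixed $U'$, the density of $\nu_{U'}$ with respect to $\rho_{U'}$ is at least $\frac12\rho_K(F\mid z_{U'})$, and similarly for $\nu'$. Since $\sqrt x\ge x$ on $[0,1]$,
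$$
\EE B(\nu_{U'},\nu'_{U'})\ge\tfrac12\EE\bigl[\rho_K(F\mid Z_{U'})\,\rho_K(F'\mid Z_{U'})\bigr]=\tfrac12\PP\{Z\in F,\ Z'\in F'\}.
$$
By \eqref{rev} this is at least $\frac12(e^{-2H}/4)^4$. \qed

\subparagraph{3. The common part of two laws.} Let $\Ent(\nu),\Ent(\nu')\le H$, and run the given system for time $T$. Using independent coins, enlarge $U$ to a set $U'$ which contains each $k\in K$ with probability exactly $1/2$. The pairs $(L_k,\mathbf 1\{k\in U'\})$ are independent for different $k$. So $U'$ is uniform and $\EE[L_k\mid U']\le2\,\EE L_k$. Jensen's inequality gives $\EE[e^{-J/2}\mid U']\ge e^{-V_0}$.

The event $G=\bigcap_{k\notin K}G_k$ is independent of $(U',J)$. On $G$ the whole state $X_T$ is a function of $(\omega,Y)$. Concavity of $B$ and Lemmas \ref{clock}--\ref{erase} yield
\begin{align*}
B(\nu P_T,\nu'P_T)&\ge\PP(G)\,\EE\bigl[B(\nu_{U'},\nu'_{U'})e^{-J/2}\bigr]\\
&\ge2^{-9}e^{-8H-V_0}\prod_{k\notin K}(8r_k)^{-3}.
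\end{align*}
Let $\kappa$ be half the square of the last expression. Then $ce^{-CV}\le\kappa\le1/4$. By \eqref{std}, the laws $\nu P_T$ and $\nu'P_T$ have a common part of mass at least $\kappa$.

\subparagraph{4. Repeated coupling.} Remove a common part of mass \emph{exactly} $\kappa$:
$$
\nu P_T=\kappa\chi+(1-\kappa)\tilde\nu,\qquad\nu'P_T=\kappa\chi+(1-\kappa)\tilde\nu',
$$
where $\chi,\tilde\nu,\tilde\nu'$ are probability laws. Removing only this much keeps the entropy of the remainders bounded. Indeed, let $g$ and $\tilde g$ be the densities of $(\nu P_T)_K$ and $\tilde\nu_K$ with respect to $\rho_K$. Then $\tilde g\le\frac43g$. Using $x\ln x\ge-1/e$ and \eqref{drift}, we get
\begin{align*}
\Ent(\tilde\nu)&\le\tfrac43\int g\,\bigl(\ln^+g+\ln\tfrac43\bigr)\,d\rho_K\\
&\le\tfrac43\bigl(\Ent(\nu P_T)+1\bigr)\le\tfrac43\bigl(H/2+V_0+1\bigr)=H .
\end{align*}
The same holds for $\tilde\nu'$. So step 3 applies to the pair $\tilde\nu,\tilde\nu'$, and by induction
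\begin{equation}\label{iter}
\|\nu P_{nT}-\nu'P_{nT}\|\le(1-\kappa)^n .
\end{equation}

\subparagraph{5. Arbitrary initial states.} Let $E$ be the event that every element of $K$ regenerates in $(0,t/2]$. By Lemma \ref{clock},
$$
\PP(E^c)\le N2^{-\lfloor t/(2T)\rfloor}\le2Ne^{-\gamma t/100}.
$$
If the right side exceeds $1/2$, the assertion of the theorem is trivial. So assume that it does not.

Let $\nu^z$ be the law of $X_{t/2}$ given $E$, for $X_0=z$. Let $\rho^E$ be the corresponding law for the reference system started from $\rho$. Then $\rho^E\le2\rho$. Lemma \ref{record} with $U'=\varnothing$ and convexity give $D(\nu^z_K\|\rho^E_K)\le\EE[J\mid E]\le2V_0$. Hence $\Ent(\nu^z)\le2V_0+\ln2\le H$ for every $z$.

The probability of $E$ does not depend on $z$. So \eqref{iter} implies
$$
d(t)\le\PP(E^c)+(1-\kappa)^{\lfloor t/(2T)\rfloor}\le2Ne^{-\gamma t/100}+2e^{-\kappa\gamma t/64}.
$$
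Theorem \ref{gen} is proved. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}

\subparagraph{1. Upper bounds.} In Theorem \ref{gen} take $h_k(i,x)=q^-_{k,i}$, $\delta_k=r_k-1$ and $K=\{k:r_k\le2\}$. Then $\gamma\ge a/2$ and $V\le CW$. This gives the upper bounds for $d(t)$ and $T^*$.

For large $t$ the map $\nu\mapsto\nu P_t$ is a strict contraction in total variation. Its unique fixed point $\pi$ is invariant under every $P_s$, because these maps commute. Averaging over $z'$ with respect to $\pi$ gives $\|P_t(z,\cdot)-\pi\|\le d(t)$.

\subparagraph{2. Two simple lower bounds.} Set all intensities equal to their lower bounds. Start each element in its slow mode, once with all ages $0$ and once with all ages $1$. Consider the event that some age equals $t$ at time $t$. For the second start its probability is $0$. For the first it is at least $\max\{e^{-at},\,1-(1-e^{-bt})^N\}$. Hence $T^*\ge1/a$ and $T^*\ge(\ln N)/b$.

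It remains to prove $T^*\ge ce^{cW}/b$. By Lemma \ref{two}, we need two admissible systems with nearly singular stationary laws. They will consist of independent blocks of one or two elements. Each block has a parameter $r>1$, and the distance $g$ between its two stationary laws will satisfy
\begin{equation}\label{block}
g\ge c\min(r-1,1),\qquad1-g\le Cr^{-1/4}.
\end{equation}
By \eqref{std}, $B^2\le\min\{e^{-g^2},2(1-g)\}$. Use the first bound for bounded $r$ and the second for large $r$. It follows that \eqref{block} implies $B\le e^{-cw(r)}$ for the block.

Elements with $r_k=1$ need no attention. For each other element, call \emph{wide} a mode in which the ratio $r_k$ is attained, and write its bounds as $[u_k,u_kr_k]$. In the other mode, fix the intensity at its lower bound $v_k$.

\subparagraph{3. Elements with $v_k\ge u_k\sqrt{r_k}$.} Such an element is a block with $r=r_k$; we omit the index. In the wide mode use the intensity $u$ in system $0$ and $u\sqrt r$ in system $1$. Consider the event that the element is in the wide mode with age greater than $r^{-1/4}/u$. It gives
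$$
g\ge\frac v{u+v}e^{-r^{-1/4}}-\frac v{u\sqrt r+v}e^{-r^{1/4}}\ge\frac{e^{-r^{-1/4}}-e^{-r^{1/4}}}{1+r^{-1/2}},
$$
and \eqref{block} follows.

\subparagraph{4. Elements with $v_k<u_k\sqrt{r_k}$.} Such an element may spend very little time in its wide mode. We therefore distinguish the two systems by the \emph{moments} at which it leaves this mode.

List these elements in decreasing order of $r_k$, and pair them consecutively. If one is left over, give it the same constant intensities in both systems. For a pair $\{k,j\}$ put
$$
r=\min(r_k,r_j),\qquad\varphi=\tfrac12r^{-1/4},\qquad I_0=[0,\varphi),\qquad I_1=[\tfrac12,\tfrac12+\varphi).
$$
Let $\ell>0$ be small, and call the fractional part of $x/\ell$ the \emph{phase} of $x$. In system $m$, element $k$ leaves its wide mode with intensity $u_kr_k$ if the phase of $x_j$ is in $I_m$, and with intensity $u_k$ otherwise. The rule for $j$ is symmetric. In both systems the intensity averaged over the phase is
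$$
\bar u_k=u_k\bigl(1+\varphi(r_k-1)\bigr)\ge u_k\varphi r_k\ge\tfrac12v_kr^{1/4}.
$$

Let $F$ be the event that neither element is in its wide mode and the phase of $|x_k-x_j|$ is in $I_0$. If neither is in its wide mode, the last jump in the pair was an exit from a wide mode. Then $|x_k-x_j|$ is the age of the partner at that jump.

We compute the limit as $\ell\to0$. Start the pair with zero ages. Fix a time $t$, the number of jumps before $t$, and the element making each jump. The joint density of the intervals between jumps is the product of the intensities at the jumps and of $\exp\{-\int_0^t(q_k+q_j)\,ds\}$. The exponential converges uniformly to the same expression with averaged intensities.

The partner's age at the $n$-th jump is the $n$-th interval plus a sum of earlier intervals. So these ages are obtained from the intervals by a triangular linear map with unit diagonal. By the Riemann--Lebesgue--Fej\'er lemma, the periodic factors may be averaged over their phases independently. The number of jumps is dominated by a Poisson variable, uniformly in $\ell$, so we may sum over it.

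Thus in the limit the modes are independent two-state chains with intensities $(\bar u_k,v_k)$ and $(\bar u_j,v_j)$, the same in both systems. Given these chains, the phase at an exit of $k$ from its wide mode lies in $I_0$ with probability
$$
\frac{\varphi r_k}{1+\varphi(r_k-1)}\ \text{ in system }0,\qquad\frac{\varphi}{1+\varphi(r_k-1)}\ \text{ in system }1.
$$
By step 1, the pair converges to its stationary law uniformly in $\ell$. So the limits $\ell\to0$ and $t\to\infty$ may be interchanged, and the stationary laws of the pair satisfy
$$
\liminf_{\ell\to0}\bigl(\pi^0(F)-\pi^1(F)\bigr)\ge\frac1{(1+2r^{-1/4})^2}\cdot\frac{\varphi(r-1)}{1+\varphi(r-1)}.
$$
The right side is at least $c\min(r-1,1)$, and at least $1-6r^{-1/4}$. Hence \eqref{block} holds for a sufficiently small $\ell$.

\subparagraph{5. Assembling the blocks.} Let $w_{\max}=\max_kw(r_k)$. Because the pairs were formed in decreasing order, the sum of $w(r)$ over all blocks is at least $(W-w_{\max})/2$.

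Suppose that $w_{\max}\le W/2$ and that $W$ exceeds a large absolute constant. Then the two product laws have $\Theta\le B\le e^{-cW}\le1/4$. Lemma \ref{two} gives $T^*\ge ce^{cW}/(bW)$, and the factor $W$ is absorbed by decreasing $c$.

In the remaining cases, either $W$ is bounded or $e^W\le e^{2w_{\max}}\le\max_kr_k\le b/a$. The required bound then follows from $T^*\ge1/a$. \qed

\section{Networks of dependent elements}

If each element reacts to only some of the others, convergence can be fast even when $W$ is large. Suppose that $q_k$ depends only on $z_k$ and on $z_j$ for $j\in\Gamma_k$, where $|\Gamma_k|\le\Delta$ and $\Delta\ge1$. Put
$$
r=\max_kr_k,\qquad\delta=\max_k\delta_k,\qquad\Lambda=\max_ka_k/a.
$$
The number $\Lambda$ compares only the slow modes, so repairs may be arbitrarily fast.

\begin{theorem}\label{net}
There are absolute constants $c,C>0$ with the following properties.
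\begin{enumerate}
\item Assume \eqref{usl}, \eqref{dep} and $\Delta\delta^2\le c/(r^2\Lambda)$. Then for every set $M$ of elements, every $z$ and every $t\ge0$,
$$
\|P_t(z,\cdot)_M-\pi_M\|\le2\sqrt{|M|}\;e^{-at/(200r)}.
$$
\item Let $0<\delta\le1$ and $\Delta\delta^2\ge C$. Then for arbitrarily large $N$ there is such a network with all intensities in $[1,1+\delta]$ and $t_{\rm mix}\ge ce^{\delta^2N/200}/N$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} For the first part we adapt the recursion of Evans and Schulman \cite{ES}, in the percolation form of Polyanskiy and Wu \cite{PW}. Let a fair bit $\xi$ choose between two initial states, and let $I$ denote mutual information. Put $T=64r/a$. Consider a time interval of length $T$, with regenerations and live rings defined from its beginning. Let $Z$ be the state at its beginning, and fix its clocks.

\subparagraph{1. Removing one outcome.} For an element $j$ and a time $s$, let $\mathcal S(j,s)$ consist of the outcomes of its live rings after its last regeneration and up to $s$. If it has not yet regenerated, take all its live outcomes up to $s$, and also $Z_j$. These variables determine the state of $j$ at time $s$.

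Let $\mathcal S$ be a union of such collections. Let $O$ be its latest outcome, belonging to element $k$ at time $s$. Then $\mathcal S'=\mathcal S\setminus\{O\}$ is again such a union, and it contains $\mathcal S(k,s-)$. Put $\Pi=\bigcup_{j\in\Gamma_k}\mathcal S(j,s-)$.

The probability of $O=1$ given $(\xi,\mathcal S',\Pi)$ depends only on $(\mathcal S',\Pi)$. For fixed $\mathcal S'$ it either vanishes or ranges in the subinterval of \eqref{bern}. Two laws $Q,Q'$ of $\Pi$ thus give probabilities differing by at most $\varepsilon_k\|Q-Q'\|$. The corresponding laws of $O$ have relative entropy at most $\eta_k\|Q-Q'\|^2\le\eta_kD(Q\|Q')$.

Take for $Q$ and $Q'$ the laws of $\Pi$ given $(\xi,\mathcal S')$ and given $\mathcal S'$. We get $I(\xi;O\mid\mathcal S')\le\eta_kI(\xi;\Pi\mid\mathcal S')$, that is,
\begin{equation}\label{rec}
I(\xi;\mathcal S)\le(1-\eta_k)\,I(\xi;\mathcal S')+\eta_k\,I(\xi;\mathcal S'\cup\Pi).
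\end{equation}

\subparagraph{2. Exploring backwards.} For small $c$ we have $\eta_k\le1$. Declare each live ring of $k$ \emph{open} with probability $\eta_k$, independently. Start with the union of the collections for $j\in M$ at the end of the interval. Repeatedly delete the latest outcome, and add its $\Pi$ if the ring is open. No ring is treated twice, because the times decrease.

The procedure ends with $Z_{M'}$ for a random set $M'$. The clocks are independent of $(\xi,Z)$. So, writing $\mathcal I(t,M)=I(\xi;(X_t)_M)$, we obtain from \eqref{rec}
$$
\mathcal I(t+T,M)\le\EE\mathcal I(t,M').
$$

Each cycle of $k$ contains on average at most $4r_k$ live rings. So the probability that $k$ has an open ring is at most
$$
\eta_k\cdot4r_k(1+2r_ka_kT)\le\beta,\qquad\text{where }\beta=2064\,r^2\Lambda\delta^2.
$$
These events are independent for different elements. Choose $c$ so that $\Delta\beta\le1/5$.

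An element can belong to $M'$ in two ways. It may be an element of $M$ without a regeneration, which has probability at most $1/4$. Otherwise it is the end of a chain $j_0\in M$, $j_1\in\Gamma_{j_0},\dots,j_n\in\Gamma_{j_{n-1}}$ with $n\ge1$, where $j_0,\dots,j_{n-1}$ have open rings. In a shortest such chain, $j_0,\dots,j_{n-1}$ are distinct. Therefore
$$
\EE|M'|\le|M|\Bigl(\frac14+\sum_{n\ge1}(\Delta\beta)^n\Bigr)\le\frac{|M|}2 .
$$
Always $\mathcal I(t,M)\le|M|\ln2$, so by induction $\mathcal I(t,M)\le2^{-\lfloor t/T\rfloor}|M|\ln2$. By Pinsker's inequality, the two laws of $(X_t)_M$ are at distance at most $\sqrt{2\,\mathcal I(t,M)}$. Averaging the second initial state over $\pi$ proves the first part.

\subparagraph{3. A slow network.} For every $\Delta\ge3$ there are arbitrarily large $\Delta$-regular graphs whose adjacency eigenvalues, except the largest, are at most $3\sqrt\Delta$ in modulus \cite{F}. On such a graph, let an element change mode with intensity $1+\delta$ if a strict majority of its neighbours are in the other mode, and with intensity $1$ otherwise.

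Suppose that the fraction $y$ of faulty elements lies in $[\frac12-\frac\delta{10},\frac12-\frac\delta{20}]$. The fraction of faulty neighbours of a uniformly chosen element has mean $y$ and variance at most $9/(4\Delta)$. Let $y'$ be the fraction of elements with at least half of their neighbours faulty. Chebyshev's inequality gives $y'\le900/(\Delta\delta^2)\le1/20$ if $C\ge18000$.

The total repair intensity is at most $N$. It exceeds the total failure intensity by at least $N(2y-1+\delta y-2\delta y')\ge\delta N/10$. So the ratio of failure to repair intensity is at most $1-\delta/10$ throughout this interval of $y$.

By the gambler's ruin bound, after an entrance from below the interval is crossed with probability at most $2e^{-\delta^2N/200}$. Entrances occur at rate at most $2N$. Starting with all elements working, we thus have $y<1/2$ at time $t$ with probability at least $1-4Nte^{-\delta^2N/200}$. The symmetric statement holds when all elements start faulty. The second part follows. \qed

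\section{Conclusion}

When only the bounds \eqref{usl} are known, the time needed to reach the stationary regime is governed by $W$. The number of elements enters otherwise only through an additive term $\ln N$. For identical elements with bounds of a fixed positive width, an exponentially long time is unavoidable, whatever method of proof is used. For elements with comparable time scales, a relative width of order $1/\sqrt N$ gives an exponent uniform in $N$. In a network, a small multiple of $1/\sqrt\Delta$ is enough.

The two bounds for $T^*$ differ in the constant multiplying $W$ and by the factor $b/a$. For identical elements with the same bounds for failure and repair, this constant is exactly $1$ without ages (Theorem \ref{markov}) and at least $2$ with ages (Remark \ref{square}). We have not found its exact value with ages. Intensities which are not bounded away from zero, as in \cite{V19,Z23}, are not covered.

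\end{document}
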